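# Data-Independent Fusion Penalties Cost Exactly One Mode in Convex Co-clustering of Cubical Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex co-clustering denoises a tensor by penalizing differences between pairs of its slices. We determine how accurate this can be when the penalty does not depend on the data. Consider an $m\times\cdots\times m$ tensor of fixed order $D\ge2$, with at most $k\ge2$ clusters per mode, unrestricted block means and independent $N(0,\sigma^2)$ noise. Over all sums of convex functions of two parallel slices, the best worst-case mean squared error has order
$$\sigma^2\min\Big\{1,\ \frac{k^{D-1}+m\log k}{m^{D-1}}\Big\}.$$
This is the least squares rate for a tensor with one mode fewer. No such penalty is uniformly consistent for matrices, while for $D\ge3$ a suitable one is whenever $k=o(m)$. We also find the rate for penalties that involve $q$ slices at a time.

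For uniform weights and any permutation-invariant norm, the lower bound holds along the whole solution path for signals of bounded mean square, and for bounded entries when $k\le\sqrt m$. The Frobenius norm with uniform weights is inconsistent at every order, contrary to a published bound, and a nuclear norm repairs that bound. Within the same family of penalties, we find the order of the signal strength needed to recover a balanced rank-one sign pattern exactly.

**Keywords:** Clustering, Convex order, Fusion penalties, Lower bounds, Multiway data

## 1 Introduction

This work concerns the limits of co-clustering a tensor by convex fusion. In the checkerbox model, the indices along each mode fall into clusters, and the mean is constant on every product of clusters. The convex co-clustering (CoCo) estimator of Chi et al. (2020) fits this model by least squares, with a penalty on the Frobenius distances between parallel slices. Its main guarantee is stated for uniform weights and bounded means. For an order-$D$ tensor with side $m$ and $k$ clusters per mode, it asserts a mean squared error of order at most
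$$\frac1m+\frac{k^{(D-1)/2}\log m}{m^{(D-2)/2}}.\tag{1}$$
This can tend to zero only if $D\ge3$, which Chi et al. call a blessing of dimensionality.

Least squares over all partitions has the smaller error $(k^D+m\log k)/m^D$ (Wang and Zeng, 2019), a rate that is minimax for matrices (Gao et al., 2016). How much of this gap could a better fusion method close? One might sharpen the analysis, change the weights, or replace the Frobenius norm by another convex function, even one that is hard to evaluate.

We settle the question for cubical tensors of fixed order, Gaussian noise and penalties that do not depend on the data.

1. **The optimal rate.** With unrestricted block means, the best worst-case error among pairwise convex penalties is the least squares rate for order $D-1$. Uniform weights and a suitable norm attain it. We also find the rate when each term of the penalty involves $q$ slices (Theorem 3 and Proposition 4).
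2. **Bounded means and data-driven tuning.** For nonnegative permutation-invariant penalties that vanish at zero, the lower bound holds simultaneously for all tuning parameters. The signal can have bounded mean square or, for pairwise penalties with $k\le\sqrt m$, bounded entries (Theorem 6).
3. **The status of (1).** CoCo with uniform weights is inconsistent for every $D$, so (1) is false for $D\ge3$ (Corollary 7). It becomes true, in a stronger form, with a matrix nuclear norm in place of the Frobenius norm (Proposition 4).
4. **Exact recovery.** For uniform weights and a balanced rank-one sign pattern, the best permutation-invariant norm recovers the clusters at amplitude of order $\sigma m^{1-D/2}$, and not below it (Theorem 9).

The lower bounds come from one construction. We build a random checkerbox whose restriction to any two parallel slices dominates a small multiple of pure noise in the convex order. The coupling that proves this changes from one pair of slices to the next. That does no harm, because the expectation of a sum depends only on the marginal laws of its terms. A pairwise penalty therefore charges no more, on average, for the scaled noise than for the checkerbox.

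Two lines of research are close to ours. The first studies particular fusion penalties. It gives error bounds (Tan and Witten, 2015), recently for general graphs (Rosen and Xu, 2026; Rosen et al., 2026), conditions for exact recovery (Panahi et al., 2017; Sun et al., 2021), and an example where the unweighted Euclidean penalty fails (Dunlap and Mourrat, 2024). These results fix the form of the penalty, whereas we optimize over it.

The second line studies the limits of convex regularization. Oymak et al. (2015), Mu et al. (2014) and Kliesch et al. (2019) bound the performance of a combination of norms in terms of properties of the given norms. Our bound uses only the set of entries on which each term depends. Celentano and Montanari (2022) and Traonmilin et al. (2021) optimize over convex penalties in other models, without this restriction. We know of no earlier lower bound that covers all fusion penalties.

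Section 2 fixes notation, and Section 3 defines the class of penalties. Section 4 states the results, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Tensors are indexed by $[m]^D$ and have $n=m^D$ entries. A *mode-$d$ slice* is the order-$(D-1)$ tensor obtained by fixing the $d$th index. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry and $\circ$ for the outer product.

A *product partition* consists of one partition of $[m]$ for each mode, and its *cells* are the products of classes. A function of a tensor is *permutation invariant* if it is unchanged by reordering the indices of any one mode. The letters $c,C$ denote positive constants that depend only on $D$ and may change from line to line.

### 2.2 Basic Operations

Let $A_{d,ij}U$ be the difference between the $i$th and $j$th mode-$d$ slices of $U$. Let $J_d$ be the orthogonal projection that averages along mode $d$. Then
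$$\frac1m\sum_{i<j}A_{d,ij}^{\mathsf T}A_{d,ij}=I-J_d.\tag{2}$$

For convex $R$, let $\operatorname{prox}_R(X)$ minimize $\frac12\|X-U\|^2+R(U)$. This map is nonexpansive, and it sends $U+Y$ to $U$ exactly when $Y\in\partial R(U)$. Hence
$$\|\operatorname{prox}_R(U+\mathcal E)-U\|\le\operatorname{dist}(\mathcal E,\partial R(U)).\tag{3}$$

## 3 Local Convex Formulations of Co-clustering

Let $\Theta_k^D$ be the set of order-$D$ tensors that are constant on the cells of some product partition with at most $k$ classes per mode.

**Assumption 3.1 (Model).** *We have $D\ge2$, $2\le k\le m$ and $X=U^*+\sigma G$, where $U^*\in\Theta_k^D$, $\sigma>0$ and $G$ has independent standard Gaussian entries.*

This assumption is in force unless we say otherwise. We study the estimators $\hat U_\gamma=\operatorname{prox}_{\gamma R}(X)$ for $\gamma\ge0$.

**Definition 1.** *For $1\le q\le m$, a $q$-window is a set $W=\{i\in[m]^D:i_d\in I\}$, where $d$ is a mode and $|I|=q$. A penalty is $q$-local if*
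$$R(U)=\sum_W f_W(U_W),$$
*where the sum is over $q$-windows, $U_W$ is the restriction of $U$ to $W$, and each $f_W$ is a real-valued convex function.*

Every fusion penalty $\sum_d\sum_{i<j}w_{d,ij}N_{d,ij}(A_{d,ij}U)$ is 2-local, whatever the nonnegative weights and the norms. At the other extreme, every real-valued convex penalty is $m$-local.

For a norm $N$ on slices, the penalty with uniform weights is
$$R_N(U)=\frac1m\sum_{d=1}^D\sum_{i<j}N(A_{d,ij}U).$$
It is permutation invariant if $N$ is. The bound (1) concerns $R_N$ with the Frobenius norm.

**Remark 2.** A penalty may depend on $D,m,k$ and $\sigma$, but not on $X$ or $U^*$. The data-driven weights that Chi et al. (2020) use in their experiments are outside this class.

## 4 Statistical Properties

### 4.1 The Optimal Prediction Error

Define
$$\psi_q=\min\Big\{1,\ \frac{\min(q,k)\,k^{D-1}+m\log k}{q\,m^{D-1}}\Big\}.$$
The fraction compares the complexity of the checkerbox model on one window with the number of entries in that window.

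**Theorem 3.** *Under Assumption 3.1, for every $1\le q\le m$,*
$$c\,\sigma^2\psi_q\ \le\ \inf_{R\ q\text{-local}}\ \sup_{U^*\in\Theta_k^D}\ \frac1n\,\mathbb E\|\operatorname{prox}_R(X)-U^*\|^2\ \le\ C\sigma^2\psi_q.$$
*A permutation-invariant seminorm attains the upper bound.*

The windows overlap and run along all $D$ modes, so the optimization couples every entry of the tensor. Even so, in the worst case it does no better than denoising $q$ slices at a time. The two cases of most interest are
$$\psi_2\asymp\min\Big\{1,\frac{k^{D-1}+m\log k}{m^{D-1}}\Big\},\qquad \psi_m\asymp\frac{k^D+m\log k}{m^D}.$$
Thus restricting a convex penalty to pairs of slices costs exactly one mode. For $D=2$, no pairwise penalty is uniformly consistent. For $D\ge3$, uniform consistency is attainable if and only if $k=o(m)$.

The pairwise rate is attained by a penalty of the original fusion form.

**Proposition 4.** *Let $X=U^*+\mathcal E$ with $U^*\in\Theta_k^D$. Suppose that $\mathbb Ef(\mathcal E)\le\mathbb Ef(\sigma G)$ for every convex $f$, and use the penalty $R_N$.*

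*(a) There are a permutation-invariant norm $N$, depending only on $(D,m,k)$, and a value $\gamma\in\{0,\sqrt2\sigma\}$, such that $n^{-1}\mathbb E\|\hat U_\gamma-U^*\|^2\le C\sigma^2\psi_2$ for all such $U^*$.*

*(b) Let $p=\lfloor(D-1)/2\rfloor$. Let $N$ be $2m^{(D-1-p)/2}$ times the nuclear norm of the $m^p\times m^{D-1-p}$ matricization of a slice. With $\gamma=\sqrt2\sigma$,*
$$n^{-1}\mathbb E\|\hat U_\gamma-U^*\|^2\le C\sigma^2(k/m)^p.$$

The estimator in (b) solves a semidefinite program of polynomial size and does not use $k$. Its rate is smaller than (1). For $D=3$ and bounded $k$, its rate $1/m$ is optimal among all pairwise penalties. Nearly square matricizations were introduced for tensor recovery by Mu et al. (2014), and nuclear norms of slices appear in Raskutti et al. (2019).

**Remark 5.** Proposition 4 covers the dependent, $M$-concentrated noise of Chi et al. (2020). Suppose $\mathcal E$ is centered and $\mathbb P(|\langle V,\mathcal E\rangle|>t)\le2e^{-t^2/2}$ for all unit $V$ and $t\ge0$. Theorem 1.1 of van Handel (2025) then gives the noise hypothesis with a universal $\sigma$. Centered $M$-concentrated noise satisfies this tail bound after rescaling. One may therefore take $\sigma$ to be a multiple of $M$ that depends only on the concentration constants.

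### 4.2 Bounded Means and Data-Driven Tuning

The lower bound in Theorem 3 uses large signals and a fixed tuning parameter. For permutation-invariant penalties, neither is needed.

**Theorem 6.** *Let $R$ be $q$-local, with $R\ge0$ and $R(0)=0$. Let $C_0>0$, $\delta\in(0,1)$ and $m\ge m_0(D,\delta)$. In each case below there is a $U^*\in\Theta_k^D$, obeying the stated bound, such that with probability at least $1-\delta$,*
$$\inf_{\gamma\ge0}\frac1n\|\hat U_\gamma-U^*\|^2\ge c\,\delta^2\min(\sigma,C_0)^2\,\psi_q.\tag{4}$$

*(a) $R$ is permutation invariant. The bound is $\|U^*\|^2\le C_0^2n$.*

*(b) $R$ is permutation invariant, $q=2$ and $k\le\sqrt m$. The bound is $\|U^*\|_\infty\le C_0$.*

*(c) $R$ is a seminorm, and $C_0$ is large enough in terms of $R$ and $\sigma$. The bound is $\|U^*\|_\infty\le C_0$.*

Because of the infimum, (4) applies to any rule for selecting $\gamma$, including one that knows $U^*$. For the Frobenius norm, the same proof gives a much larger bound.

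**Corollary 7.** *Consider CoCo with uniform weights. Let $D\ge2$, $C_0>0$, $\delta\in(0,1)$ and $m\ge m_0(D,\delta)$. There is a $U^*\in\Theta_2^D$ with $\|U^*\|_\infty\le C_0$ such that, with probability at least $1-\delta$,*
$$\inf_{\gamma\ge0}\frac1n\|\hat U_\gamma-U^*\|^2\ge c\,\delta^2\min(\sigma,C_0)^2.$$

**Remark 8.** For $D\ge3$, Corollary 7 contradicts the theorem in Section 4.2 of Chi et al. (2020). Near its end, their proof bounds the distance between two slices of $U^*$ by a constant times $k^{(D-1)/2}$. This counts each block once, although the Frobenius norm counts each of its entries. For an outer product of sign vectors, two unequal slices are at distance $2m^{(D-1)/2}$.

### 4.3 Recovering the Partitions

A biased estimator might still find the right clusters, so exact recovery needs its own argument. Let $m$ be even, and call a vector in $\{\pm1\}^m$ *balanced* if its entries sum to zero. Take
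$$U^*=\alpha\,s_1\circ\cdots\circ s_D,\qquad \alpha>0,\quad s_1,\dots,s_D\text{ balanced}.\tag{5}$$
We say that $\hat U_\gamma$ *recovers the partitions* if, for all $d,i,j$, we have $A_{d,ij}\hat U_\gamma=0$ exactly when $s_d(i)=s_d(j)$.

**Theorem 9.** *Assume (5) with Gaussian noise, and use the penalty $R_N$. Let $\delta\in(0,1)$ and $m\ge m_0(D,\delta)$.*

*(a) Let $N$ be any permutation-invariant norm. If $\alpha\le c\,\delta\sigma m^{1-D/2}$, then with probability at least $1-\delta$ no $\gamma\ge0$ recovers the partitions.*

*(b) Let $N$ be the tensor nuclear norm. If $\alpha\ge C\sigma m^{1-D/2}$, then a fixed $\gamma$ of order $\sigma\sqrt m$ recovers the partitions with probability at least $1-\delta$.*

For $D=3$, the norm in (b) is the matrix nuclear norm, and the threshold is $\alpha^2/\sigma^2\asymp m^{-1}$. The polynomial-time method of Han et al. (2022) succeeds at $m^{-3/2}$, up to logarithms. It therefore beats every penalty in (a) by a polynomial factor.

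## 5 Discussion

For data-independent pairwise penalties, the boundary between $D=2$ and $D\ge3$ proposed by Chi et al. (2020) is real. Such a penalty can denoise a tensor only as well as one can denoise a single slice. A vector with two unknown levels and an unknown partition cannot be denoised consistently, whereas a checkerboard matrix can. The Frobenius norm does not use this structure within a slice.

Several questions remain. First, for $D\ge3$ and a fixed bound on the entries, we have proved the sharp pairwise rate only when $k\le\sqrt m$. Second, at a fixed signal size our lower bounds require permutation invariance. Third, the norm in Proposition 4(a) comes from an existence argument, and we give no efficient way to evaluate it. The best rate among tractable pairwise penalties is determined here only in special cases, such as $D=3$ with bounded $k$. Finally, our constants depend on $D$, and we have not treated modes of unequal length.

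## Summary of Appendix

Appendix A constructs the random checkerbox used in every lower bound. Appendix B proves the lower bounds on prediction error, and Appendix C proves the upper bounds. Appendix D treats exact recovery. Throughout, $Z=\operatorname{sign}(G)$, which has independent fair signs as entries.

## Appendix A. A Checkerbox That Locally Dominates Noise

Let $\zeta=(\zeta_1,\dots,\zeta_D)$ consist of independent uniform vectors in $\{\pm1\}^m$, and put $\Xi=\zeta_1\circ\cdots\circ\zeta_D$. The first lemma is the dual form of the multiple Khintchine inequality. Our use of it follows the classical argument for unbalancing lights (Alon and Spencer, 2016).

**Lemma 10.** *For every tensor $H$ with $\|H\|\le3^{-D/2}$, there is a function $\phi_H$ with values in $[-1,1]$ such that $\mathbb E[\phi_H(\zeta)\Xi]=H$. One can arrange that $\phi_{-H}=-\phi_H$.*

*Proof.* For Euclidean vectors $v_j$ and independent fair signs $\eta_j$, expanding the fourth power gives
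$$\mathbb E\Big\|\sum_j\eta_jv_j\Big\|^4\le3\Big(\sum_j\|v_j\|^2\Big)^2.$$
Applying this once per mode gives $\mathbb E\langle V,\Xi\rangle^4\le3^D\|V\|^4$. Since $\mathbb E\langle V,\Xi\rangle^2=\|V\|^2$, Hölder's inequality yields $\mathbb E|\langle V,\Xi\rangle|\ge3^{-D/2}\|V\|$.

The left side is the support function of the compact convex set $\{\mathbb E[\phi(\zeta)\Xi]:|\phi|\le1\}$. That set therefore contains the ball of radius $3^{-D/2}$. For the last claim, replace $\phi_H$ by $(\phi_H-\phi_{-H})/2$. ∎

Let $\mathcal P$ be a random product partition, and let $B(i)$ be its cell containing $i$. Given $\mathcal P$, draw $\zeta$ as above and an independent fair sign $\omega_B$ for each cell. Set
$$T_i=\omega_{B(i)}\,\Xi_i.\tag{6}$$

**Lemma 11.** *Let $W\subset[m]^D$, and put $\lambda_i=\mathbb E\,|B(i)\cap W|^{-1/2}$ for $i\in W$. If $0<\epsilon\le3^{-D/2}\min_{i\in W}\lambda_i$, then $\mathbb Ef(\epsilon Z_W)\le\mathbb Ef(T_W)$ for every convex $f$.*

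*Proof.* We couple $T$ with $Z$. Draw $\mathcal P$, $\zeta$ and $Z$ independently. For each cell $B$, define
$$H_i^B=\frac{\epsilon Z_i}{\lambda_i\,|B\cap W|^{1/2}}\quad\text{for } i\in B\cap W,$$
and set $H_i^B=0$ elsewhere. Then $\|H^B\|\le3^{-D/2}$. Given $(\mathcal P,\zeta,Z)$, draw the signs $\omega_B$ independently with means $\phi_{H^B}(\zeta)$.

Conditionally on $(\mathcal P,\zeta)$ alone, the tensors $H^B$ are independent and symmetrically distributed, because they use disjoint entries of $Z$. Since $\phi_H$ is odd in $H$, the $\omega_B$ are then independent fair signs. So $T$ has the law specified in (6).

On the other hand, Lemma 10 gives $\mathbb E[T_i\mid\mathcal P,Z]=H_i^{B(i)}$ for $i\in W$. Averaging over $\mathcal P$ gives $\mathbb E[T_W\mid Z]=\epsilon Z_W$. Jensen's inequality finishes the proof. ∎

**Lemma 12.** *There are a random sign tensor $T\in\Theta_k^D$ and a number $\epsilon=c\sqrt{\psi_q}\le1$ such that, for every $q$-local $R$,*
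$$\mathbb ER(t\epsilon Z)\le\mathbb ER(tT)\qquad\text{for all }t>0.\tag{7}$$
*The tensor $T$ has three further properties.*

*(i) Each realization has the form $T_i=h(y_1(i_1),\dots,y_D(i_D))$. The labels $y_d(j)$ lie in a set $L_d=-L_d$ of size at most $k$, and $h$ is sign-valued and odd in each argument.*

*(ii) If $D\ge3$, $q=2$ and $k\le\sqrt m$, then $\psi_2\prod_d|L_d|\le C$.*

*(iii) If $k=2$, then $T$ has the law of $\Xi$.*

*Proof.* Choose a mode $d$ uniformly at random. We construct $\mathcal P$ so that, given $d$,
$$\mathbb E|B(i)\cap W|\le C/\psi_q\quad\text{for every $q$-window $W$ along mode $d$ and every } i\in W.\tag{8}$$
To *split a mode into $b$ groups* means to assign its indices independently and uniformly to $[b]$. If $W$ contains $w$ indices of that mode, the mode contributes a factor $1+(w-1)/b$ to the expectation in (8). This factor is at most $2w/b$ when $b\le w$.

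*Case A: $\min(q,k)k^{D-1}\ge m\log k$.* Let $b=\lfloor k/2\rfloor$. Split mode $d$ into $\min(q,b)$ groups, and every other mode into $b$ groups. Then
$$\mathbb E|B(i)\cap W|\le \frac{6^Dqm^{D-1}}{\min(q,k)k^{D-1}}\le\frac C{\psi_q}.$$

*Case B: $\min(q,k)k^{D-1}<m\log k$.* Let $\ell=\lfloor\log_2k\rfloor$. Partition one mode $e\ne d$ into singletons. Split another mode $e'\ne e$ into $\ell$ groups, choosing $e'\ne d$ if $D\ge3$. Give each remaining mode a single group. The expectation in (8) is at most $2qm^{D-2}/\ell$ if $D\ge3$, and at most $1+q/\ell$ if $D=2$. Both bounds are at most $C/\psi_q$.

A given window runs along the chosen mode with probability at least $1/D$. Jensen's inequality and (8) therefore give $\lambda_i\ge c\sqrt{\psi_q}$ for every window. Apply Lemma 11 to each $f_W(t\,\cdot)$ and sum to obtain (7).

For (i), attach signs $\omega$ to empty cells as well. In a mode with $b'$ groups, label each index by its group number times its sign in $\zeta$. There are $2b'\le k$ possible labels. In the singleton mode of Case B, label index $j$ by
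$$\zeta_e(j)(\omega_{j,1},\dots,\omega_{j,\ell})\in\{\pm1\}^\ell.$$
There are $2^\ell\le k$ such labels. The labels determine $T_i$, and negating one of them negates $T_i$. This proves (i), and also that $T\in\Theta_k^D$.

For (ii), Case A has $\prod_d|L_d|\le4k^{D-1}$ and $\psi_2\le2(k/m)^{D-1}$. Case B has $\prod_d|L_d|\le2^{D-1}k\ell$ and $\psi_2\le(\log k)/m$. In both cases the product is bounded when $k\le\sqrt m$.

For (iii), $k=2$ gives $b=\ell=1$, and the signs $\omega$ can be absorbed into one factor of $\Xi$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of the Lower Bound in Theorem 3

As in Oymak and Hassibi (2016), we pass to large signals. Suppose the worst-case risk of $R$ is $\rho^2<\infty$. Define
$$R_\infty(V)=\lim_{s\to\infty}\frac{R(sV)-R(0)}s\in(-\infty,\infty].$$
Both expectations in (7) are finite sums, so
$$\mathbb ER_\infty(\epsilon Z)\le\mathbb ER_\infty(T).\tag{9}$$

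Take $T$ independent of $G$. For integers $t\ge1$, put
$$U_t=\operatorname{prox}_R(tT+\sigma G),\qquad Y_t=tT+\sigma G-U_t\in\partial R(U_t).$$
Let $\xi=\liminf_t\|U_t-tT\|$. Fatou's lemma gives $\mathbb E\xi^2\le n\rho^2$. Fix an outcome with $\xi<\infty$. Along a subsequence, $U_t/t\to T$ and $Y_t\to Y$, where $\|Y-\sigma G\|=\xi$.

The subgradient inequality reads $R(sV)\ge R(U_t)+\langle Y_t,sV-U_t\rangle$. Divide by $s$, let $s\to\infty$, and then let $t\to\infty$. This gives $R_\infty(V)\ge\langle Y,V\rangle$ for every $V$.

For $0<s\le t$, convexity gives
$$R(sU_t/t)-R(0)\le\frac st\big(R(U_t)-R(0)\big)\le\frac st\langle Y_t,U_t\rangle.$$
Letting $t\to\infty$ and then $s\to\infty$ gives $R_\infty(T)\le\langle Y,T\rangle<\infty$. Since $\|\epsilon Z-T\|\le2\sqrt n$, the two bounds imply
$$R_\infty(\epsilon Z)-R_\infty(T)\ge\sigma\langle G,\epsilon Z-T\rangle-2\xi\sqrt n.$$

Take expectations and use (9). We obtain $0\ge\sigma\epsilon n\sqrt{2/\pi}-2n\rho$, and hence $\rho^2\ge\sigma^2\epsilon^2/(2\pi)$. ∎

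### B.2 Proof of Theorem 6

Let $T$ and $\epsilon$ be as in Lemma 12, and put $a=C_0/2$. In case (b) with $D=2$ we may take $k=2$, since $\psi_2\asymp1$ for every $k$. Thus $\epsilon^2\prod_d|L_d|\le C$ throughout case (b).

**Step 1: Making the cells large.** In cases (a) and (c), set $T'=T$ and $\beta=1$.

In case (b), modify the labels of $T$ independently in each mode $d$. Choose $\lceil m/2\rceil$ indices uniformly at random. Relabel them by cycling through $L_d$, and multiply all the new labels by one fair sign. Call the resulting tensor $T'$. Since $h$ is odd in each argument, averaging over the modification gives
$$\mathbb E[T'\mid T]=\beta T,\qquad \beta=(\lfloor m/2\rfloor/m)^D\ge3^{-D}.$$
As $m\ge k^2\ge2|L_d|$, each label now occurs at least $m/(4|L_d|)$ times. Every cell of the label partition of $T'$ therefore has at least $c\epsilon^2n$ entries.

In all cases, let $T_0$ maximize $R(aT')$ over the realizations of $T'$. Put
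$$\tau=R(aT_0),\qquad K=\{U:R(U)\le\tau/2\},\qquad v=\delta a\beta\epsilon/4.$$
By (7) and Jensen's inequality, $\mathbb ER(a\beta\epsilon Z)\le\tau$. Convexity and $R(0)=0$ give $\mathbb ER(vZ)\le\delta\tau/4$. Since $R\ge0$, it follows that
$$\mathbb P\big(R(vZ)\le\tau/2\big)\ge1-\delta/2.\tag{10}$$
This also holds when $\tau=0$.

**Step 2: Choosing the signal.** If $\tau=0$, take $U^*=0$. If $\tau>0$, we find an admissible $U^*$ with
$$\operatorname{dist}(U^*,K)\ge c\min(\sigma,C_0)\,\epsilon\sqrt n.\tag{11}$$

In case (c), take $U^*=aT_0$. By homogeneity, its distance from $K$ is $a$ times a positive number that does not depend on $a$. So (11) holds for large $C_0$.

In cases (a) and (b), let $\mathcal S\subset\Theta_k^D$ be the space of tensors that are constant on the cells of the label partition of $T_0$. Let $\mathcal B$ be the set of tensors in $\mathcal S$ that obey the stated bound. Then $2aT_0\in\mathcal B$. Moreover, $\mathcal B$ contains the centered Euclidean ball of $\mathcal S$ with radius $r=cC_0\epsilon\sqrt n$. In case (b), this follows from the cell sizes in Step 1.

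Since $aT_0\notin K$, there is a unit tensor $H\in\mathcal S$ with $\langle H,U\rangle\le\langle H,aT_0\rangle$ for all $U\in K\cap\mathcal S$. The orthogonal projection onto $\mathcal S$ is an average of permutations, so it maps $K$ into $K\cap\mathcal S$. The inequality therefore holds on all of $K$.

Let $U^*$ maximize $\langle H,\cdot\rangle$ on $\mathcal B$. Then $\langle H,U^*\rangle\ge r$ and $\langle H,aT_0\rangle\le\frac12\langle H,U^*\rangle$. Hence $\operatorname{dist}(U^*,K)\ge r/2$, which gives (11).

**Step 3: Bounding the whole path.** Consider the event
$$R(vZ)\le\tau/2,\qquad\langle G,Z\rangle\ge n/2,\qquad\|G\|\le2\sqrt n,\qquad\langle G,U^*\rangle\le vn/4.$$
We have $\|U^*\|\le C_0\sqrt n$ and $n\epsilon^2\ge cm$. So the last condition fails with probability at most $e^{-c\delta^2m}$. By (10) and the law of large numbers, the event has probability at least $1-\delta$ once $m\ge m_0(D,\delta)$.

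On this event, fix any $\gamma\ge0$ and write $\Delta=\hat U_\gamma-U^*$. If $R(\hat U_\gamma)<R(vZ)$, then $\tau>0$ and $\hat U_\gamma\in K$, so (11) applies. Otherwise, optimality gives
$$\langle\sigma G-\Delta,\ vZ-U^*-\Delta\rangle\le\gamma\big(R(vZ)-R(\hat U_\gamma)\big)\le0.$$
Expanding and dropping $\|\Delta\|^2$, we get
$$\frac{\sigma vn}4\le\sigma\langle G,vZ-U^*\rangle\le\|\Delta\|\big(\sigma\|G\|+\|vZ-U^*\|\big)\le2(\sigma+C_0)\sqrt n\,\|\Delta\|.$$
In both cases, $\|\Delta\|\ge c\delta\min(\sigma,C_0)\epsilon\sqrt n$. This proves (4). ∎

### B.3 Proof of Corollary 7

For every $d$ and $i<j$,
$$\mathbb E\|A_{d,ij}Z\|\le\sqrt{2m^{D-1}},\qquad\mathbb E\|A_{d,ij}\Xi\|=\sqrt{m^{D-1}}.$$
So the Frobenius penalty satisfies (7) with $T=\Xi$ and $\epsilon=1/\sqrt2$. Here each label set has two elements. The proof of Theorem 6(b) uses locality only through (7), and it applies with these choices. ∎

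## Appendix C. Proofs of the Upper Bounds

### C.1 Auxiliary Lemmas

The next lemma is a tool, and we claim no novelty for it. Its proof combines semi-discrete optimal transport (Aurenhammer et al., 1998) with the transportation inequality of Talagrand (1996). We use the following consequence of that inequality. For a standard Gaussian vector $g$ and a measurable set $F$,
$$\mathbb E\operatorname{dist}^2(g,F)\le2\log\frac1{\mathbb P(g\in F)}.\tag{12}$$

**Lemma 13.** *Let $\Omega=\mathcal S_1\cup\dots\cup\mathcal S_L$ be a union of subspaces of dimension at most $r$, where $r\ge1$, and suppose that $\Omega$ spans the ambient space. Let $\Gamma$ be a finite group of orthogonal maps preserving $\Omega$. There is a $\Gamma$-invariant norm $N$ with*
$$\mathbb E\operatorname{dist}^2(g,\partial N(u))\le3r+4\log L\qquad\text{for all }u\in\Omega.$$

*Proof.* We may assume $-I\in\Gamma$. For $F\subset\Omega$, $f:F\to\mathbb R$ and $u\in F$, define
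$$\partial f(u)=\{y:f(u')\ge f(u)+\langle y,u'-u\rangle\text{ for all }u'\in F\},\qquad \rho_u(f)=\mathbb E\operatorname{dist}^2(g,\partial f(u)).$$
The distance to the empty set is infinite. Put $\kappa=\frac52r+4\log L$, and call $f$ *good* if $\rho_u(f)\le\kappa$ for every $u\in F$.

Subgradients can be averaged, so $\rho_u$ is convex in $f$. If $f$ is good, Jensen's inequality shows that every $\partial f(u)$ contains a point of norm at most $\sqrt\kappa$. Hence good functions are $\sqrt\kappa$-Lipschitz.

**Step 1: A bound on average.** Let $F$ be finite, and let $\mu$ be a strictly positive probability vector on $F$. The function
$$f\mapsto\mathbb E\max_{u\in F}\{\langle g,u\rangle-f(u)\}+\sum_u\mu_uf(u)$$
is unchanged by adding constants. It is at least $\sum_u\mu_uf(u)$ when $\min f=0$, so it has a minimizer $f$.

Let $\vartheta(y)$ maximize $\langle y,u\rangle-f(u)$, with ties broken by a fixed order. Then $y\in\partial f(\vartheta(y))$. Ties have probability zero, and the first-order condition for $f$ says that $\vartheta(g)$ has law $\mu$.

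Assign each $u\in F$ to one subspace containing it. Let $E_l$ be the set of $y$ for which $\vartheta(y)$ is assigned to $\mathcal S_l$, and let $P_l$ be the projection onto $\mathcal S_l$. On $E_l$, the point $\vartheta(y)$ depends only on $P_ly$. Thus, for $y\in E_l$ and $x=P_ly$,
$$E_l\cap(x+\mathcal S_l^\perp)\subset\partial f(\vartheta(y)).$$
Put $\pi_l(x)=\mathbb P(x+(I-P_l)g\in E_l)$. Applying (12) in $\mathcal S_l^\perp$ gives
$$\rho_{\vartheta(y)}(f)\le r+\|x\|^2+2\log\frac1{\pi_l(x)}\le r+4\log\frac{e^{\|x\|^2/4}}{\pi_l(x)}.$$

Average over a standard Gaussian $y$, use Jensen's inequality, and condition on $P_lg$ in each summand. This yields
$$\sum_u\mu_u\rho_u(f)\le r+4\log\sum_l\mathbb E\,\frac{\mathbf 1_{E_l}(g)\,e^{\|P_lg\|^2/4}}{\pi_l(P_lg)}\le r+4\log(2^{r/2}L)=:\kappa_0<\kappa.$$

**Step 2: A uniform bound on finite sets.** Consider the vectors in $\mathbb R^F$ that dominate $(\rho_u(f))_u$ coordinatewise for some $f$. They form a nonempty convex set. If no $f$ is good, this set can be separated from $(-\infty,\kappa]^F$. We then obtain a probability vector $\mu$ such that $\sum_u\mu_u\rho_u(f)\ge\kappa$ whenever all the $\rho_u(f)$ are finite.

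Apply Step 1 to the mixture of $\mu$, with weight $1-\eta$, and the uniform distribution. It gives $(1-\eta)\kappa\le\kappa_0$, which is false for small $\eta>0$. So every finite $F$ carries a good function.

**Step 3: Passing to $\Omega$.** Take increasing finite sets $F_j\ni0$ whose union is dense in $\Omega$, and good functions $f_j$ on them with $f_j(0)=0$. Extend each $f_j$ with the same Lipschitz constant. A subsequence converges locally uniformly to a function $f$ on $\Omega$.

Let $u_j\in F_j$ tend to $u\in\Omega$. Every limit of subgradients of $f_j|_{F_j}$ at $u_j$ lies in $\partial f(u)$. Fatou's lemma therefore shows that $f$ is good on $\Omega$.

**Step 4: Obtaining a norm.** For $t>0$, the function $f(t\,\cdot)/t$ is good. Since $f$ has subgradients everywhere, it is convex on each line through the origin. Hence $f(t\,\cdot)/t$ increases to a positively homogeneous Lipschitz function, which is good by the limiting argument of Step 3. Its average $h$ over $\Gamma$ is also good.

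The set $\partial h(0)$ is nonempty and $\Gamma$-invariant. It is compact because $\Omega$ spans the space. Its support function $N_0$ is therefore a $\Gamma$-invariant seminorm, and $N_0\le h$ on $\Omega$.

If $y\in\partial h(u)$, testing at $0$ and $2u$ gives $\langle y,u\rangle=h(u)$. It follows that $y\in\partial h(0)$, and then that $y\in\partial N_0(u)$. Take $N=N_0+\eta\|\cdot\|$, with $\eta>0$ so small that $(\sqrt\kappa+\eta)^2\le3r+4\log L$. ∎

**Lemma 14.** *Suppose that $\mathbb E\operatorname{dist}^2(g,\partial N(u))\le\kappa$ for all $u\in\Theta_k^{D-1}$. In the setting of Proposition 4, with $\gamma=\sqrt2\sigma$,*
$$\mathbb E\|\hat U_\gamma-U^*\|^2\le\sigma^2\big(1+D\sqrt{m\kappa}\big)^2.$$

*Proof.* The squared distance to a convex set is convex. By (3) and the noise hypothesis, it suffices to bound $\mathbb E\operatorname{dist}^2(\sigma G,\gamma\partial R_N(U^*))$.

Put $Q_d=J_1\cdots J_{d-1}$, with $Q_1=I$. Telescoping and (2) give
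$$G=J_1\cdots J_DG+\sum_d\frac1m\sum_{i<j}A_{d,ij}^{\mathsf T}A_{d,ij}Q_dG.$$
Let $x_{d,ij}$ be $\sigma A_{d,ij}Q_dG$ minus its nearest point in $\gamma\partial N(A_{d,ij}U^*)$. The Gaussian tensor $\sigma A_{d,ij}Q_dG$ has covariance at most $\gamma^2I$, and $A_{d,ij}U^*\in\Theta_k^{D-1}$. Adding an independent Gaussian and using Jensen's inequality gives $\mathbb E\|x_{d,ij}\|^2\le\gamma^2\kappa$.

The nearest points combine to an element of $\gamma\partial R_N(U^*)$. Its difference from $\sigma G$ is
$$\sigma J_1\cdots J_DG+\sum_d\frac1m\sum_{i<j}A_{d,ij}^{\mathsf T}x_{d,ij}.$$
The first term has mean square $\sigma^2$. By (2), the term for mode $d$ has mean square at most $m^{-1}\sum_{i<j}\mathbb E\|x_{d,ij}\|^2\le m\sigma^2\kappa$. The triangle inequality in $L^2$ finishes the proof. ∎

### C.2 Proof of the Upper Bound in Theorem 3

If $\psi_q=1$, use $R=0$. Otherwise, cut mode 1 into at most $2m/q$ slabs, each with at most $q$ slices. On one slab, the checkerboxes form a spanning union of at most $k^{Dm}$ subspaces, each of dimension at most $\min(q,k)k^{D-1}$.

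Let $R$ be $\sigma$ times the sum of the norms that Lemma 13 provides for these slabs. Then $R$ is $q$-local, and for all $U^*\in\Theta_k^D$,
$$\mathbb E\operatorname{dist}^2(\sigma G,\partial R(U^*))\le\frac{2m\sigma^2}q\big(3\min(q,k)k^{D-1}+4Dm\log k\big)\le Cn\sigma^2\psi_q.$$
Averaging $R$ over permutations preserves locality. It also preserves this bound, because subgradients can be averaged. Now apply (3). ∎

### C.3 Proof of Proposition 4

For (a), take $\gamma=0$ if $\psi_2=1$. Otherwise, apply Lemma 13 to $\Theta_k^{D-1}$ with the group of permutations. Then apply Lemma 14 with $\kappa=3k^{D-1}+4(D-1)m\log k$.

For (b), we use a standard nuclear norm calculation (Chandrasekaran et al., 2012). Put $p_1=m^p$, $p_2=m^{D-1-p}\ge p_1$ and $\lambda=2\sqrt{p_2}$. The matricization of $u\in\Theta_k^{D-1}$ has rank $r\le k^p$. Let the columns of $P$ and $Q$ be its left and right singular vectors. Then
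$$\partial N(u)=\{\lambda PQ^{\mathsf T}+H:\ P^{\mathsf T}H=0,\ HQ=0,\ \|H\|_{\rm op}\le\lambda\}.$$

Choose $H$ by clipping the singular values of $(I-PP^{\mathsf T})g(I-QQ^{\mathsf T})$ at $\lambda$. The Gaussian bound $\mathbb P(\|g\|_{\rm op}>\lambda+t)\le e^{-t^2/2}$ gives
$$\mathbb E\operatorname{dist}^2(g,\partial N(u))\le r(p_1+p_2)+r\lambda^2+p_1\mathbb E(\|g\|_{\rm op}-\lambda)_+^2\le8k^pp_2.$$
Apply Lemma 14 and divide by $n$. ∎

## Appendix D. Proof of Theorem 9

Write $R=R_N$. For $I\subset[D]$, let $\chi_I$ be the outer product whose $d$th factor is $s_d$ if $d\in I$, and the all-ones vector otherwise. Put $\chi=\chi_{[D]}$. These tensors are orthogonal and have squared norm $n$. They span the space $\mathcal S$ of tensors that are constant on the true cells.

Let $\Pi$ be the projection onto $\mathcal S$, and let $\Pi^\perp$ be the complementary projection. Write $\Pi X=\sum_Ix_I\chi_I$. With probability tending to one as $m\to\infty$, we have $\|\Pi G\|\le m^{1/4}$. We work on this event, on which
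$$|x_I-\alpha\mathbf 1\{I=[D]\}|\le\sigma m^{1/4}/\sqrt n.\tag{13}$$

### D.1 Proof of Part (a)

Suppose that $\hat U_\gamma$ recovers the partitions. Then $\hat U_\gamma=\sum_Iu_I\chi_I$ and $R(\hat U_\gamma)>0$. Since $R$ is a seminorm, optimality says
$$\langle X-\hat U_\gamma,V\rangle\le\gamma R(V)\quad\text{for all }V,\text{ with equality at }V=\hat U_\gamma.\tag{14}$$
Testing at constant tensors gives $u_\emptyset=x_\emptyset$.

The projection $\Pi$ is an average of permutations, so $R(\Pi^\perp V)\le2R(V)$. Testing (14) at $\Pi^\perp V$ therefore gives
$$\sigma\langle\Pi^\perp G,V\rangle\le2\gamma R(V)\quad\text{for all }V.\tag{15}$$
We derive incompatible bounds on $\gamma$. None of the events used below depends on $\gamma$.

**An upper bound on $\gamma$.** Exchanging the two clusters of mode $d$ negates exactly those $\chi_I$ with $d\in I$. A signed average over these exchanges shows that $|u_I|R(\chi_I)\le R(\hat U_\gamma)$. The equality in (14) gives $\gamma R(\hat U_\gamma)\le n\sum_{I\ne\emptyset}|x_I||u_I|$. Since $R(\chi_I)>0$ for $I\ne\emptyset$,
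$$\gamma\le n\sum_{I\ne\emptyset}\frac{|x_I|}{R(\chi_I)}.\tag{16}$$

Fix $I\ne\emptyset$ and $d\in I$. Contract $G$ with the factors of $\chi_I$ in all modes other than $d$. The result is a vector $w$ with independent $N(0,n/m)$ entries. Pair its coordinates, and in each pair assign $+1$ to the larger and $-1$ to the smaller. Substituting this balanced vector for $s_d$ gives a permuted copy $V$ of $\chi_I$.

By the law of large numbers, $\langle G,V\rangle/\sqrt{nm}\to\pi^{-1/2}>1/2$ in probability. Also $|\langle\Pi G,V\rangle|\le m^{1/4}\sqrt n$. So, with probability tending to one, (15) gives
$$\frac1{R(\chi_I)}\le\frac{4\gamma}{\sigma\sqrt{nm}}\qquad\text{for all }I\ne\emptyset.$$
Together with (13) and (16), this yields $\gamma\le n\alpha/R(\chi)+2^{D+2}m^{-1/4}\gamma$. For large $m$, it follows that
$$\gamma\le2n\alpha/R(\chi).\tag{17}$$

**A lower bound on $\gamma$.** Let $Q=\prod_d(I-J_d)$. The tensor $A_{d,ij}QU$ is a linear function of $A_{d,ij}U$, so $U\mapsto R(QU)$ is 2-local. Lemma 12 with $k=2$ gives
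$$\epsilon\,\mathbb ER(QZ)\le\mathbb ER(Q\Xi),\qquad\epsilon\ge cm^{1-D/2}.$$

Each factor of $Q\Xi$ has sum zero and entries in $[-2,2]$. Since $m$ is even, it is twice a convex combination of balanced sign vectors. Thus $R(Q\Xi)\le2^DR(\chi)$. By Markov's inequality, with probability at least $1-\delta/2$,
$$R(QZ)\le\frac{2^{D+1}R(\chi)}{\delta\epsilon}.$$

The projection $I-Q$ has rank at most $Dn/m$. Hence, with probability tending to one,
$$\langle\Pi^\perp G,QZ\rangle\ge\langle G,Z\rangle-\sqrt n\,\big(\|(I-Q)G\|+\|\Pi G\|\big)\ge n/2.$$
Taking $V=QZ$ in (15) gives $\gamma\ge2^{-D-3}\delta\epsilon\sigma n/R(\chi)$. With (17), this forces $\alpha\ge2^{-D-4}\delta\epsilon\sigma$. The hypothesis of (a) excludes this when its constant is small enough. All the events used hold together with probability at least $1-\delta$ for $m\ge m_0(D,\delta)$. ∎

### D.2 Proof of Part (b)

We adapt the usual certificate for convex clustering (Panahi et al., 2017; Sun et al., 2021). The tensor nuclear norm is dual to the spectral norm
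$$N^*(V)=\max_{\|v_1\|=\dots=\|v_{D-1}\|=1}\langle V,v_1\circ\cdots\circ v_{D-1}\rangle.$$
A standard net argument gives $\mathbb P(N^*(g)>C\sqrt m)\le e^{-m}$ (Tomioka and Suzuki, 2014). Thus, with probability tending to one, $N^*(A_{d,ij}G)\le C_1\sqrt m$ for all $d,i,j$, where $C_1$ depends only on $D$. Set $\gamma=2C_1\sigma\sqrt m$.

Write $R=R_{\rm in}+R_{\rm out}$, separating pairs within a cluster from pairs across clusters. Let $\tilde U=\operatorname{prox}_{\gamma R_{\rm out}}(\Pi X)$. Permutations within clusters preserve both $\Pi X$ and $R_{\rm out}$. Uniqueness therefore gives $\tilde U\in\mathcal S$.

Let $\Pi_d$ average within the clusters of mode $d$, so that $\Pi=\Pi_1\cdots\Pi_D$. Applying (2) within each cluster and telescoping, we get
$$\sigma\Pi^\perp G=\frac1m\sum_d\ \sum_{i<j:\,s_d(i)=s_d(j)}A_{d,ij}^{\mathsf T}\big(2\sigma A_{d,ij}\Pi_1\cdots\Pi_{d-1}G\big).$$
Projections along a mode do not increase the spectral norm. Each tensor in parentheses thus has dual norm at most $\gamma$. Since the within-cluster differences of $\tilde U$ vanish, $\sigma\Pi^\perp G\in\gamma\partial R_{\rm in}(\tilde U)$. It follows that $X-\tilde U\in\gamma\partial R(\tilde U)$, so $\hat U_\gamma=\tilde U$.

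It remains to check that the clusters stay apart. Let $u$ be the coefficient of $\chi$ in $\tilde U$. The nuclear and Frobenius norms agree on rank-one tensors, so
$$n(x_{[D]}-u)=\langle\Pi X-\tilde U,\chi\rangle\le\gamma R_{\rm out}(\chi)=\tfrac12\gamma Dm^{(D+1)/2}.$$
By (13),
$$u\ge\alpha-(1+C_1D)\,\sigma m^{1-D/2},$$
which is positive under the hypothesis of (b). If the two clusters of any mode had equal slices, then $u$ would be zero. Hence $\hat U_\gamma$ recovers the partitions. ∎
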